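\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sign}{sign}

\title{Analyzing Uncertainty Comparison Queries with Two Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary labels can be recovered from two kinds of noisy pairwise feedback, \textit{positivity comparisons} and \textit{uncertainty comparisons}.
Cui and Sato gave an algorithm for this task and bounded its error rate.
Their proof imports a theorem on noisy top-$t$ selection, which in turn requires an analysis of noisy tournaments and of a noisy heap.
We give a proof of about one page that imports no result.
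Color the $t$ most uncertain points red and all others blue.
The selection can fail only if a blue point beats a red one, and red points play so few matches that one union bound suffices.
We obtain the same guarantee for the same algorithm, with explicit constants, in the independent-noise model on which the original proof relies.
\end{abstract}

\section{Introduction}
Active learning with comparisons asks annotators for relative judgments, which are often easier to give than class labels.
The methods of Kane et al.\ \cite{kane} and Xu et al.\ \cite{xu} combine such judgments with a small number of explicit labels.
Cui and Sato \cite{cs} dispense with explicit labels.
Their algorithm selects the $t$ most uncertain of $n$ points, and labels each remaining point by a majority vote against the selected ones.
Their main result \cite[Theorem 2]{cs} bounds the error rate of these labels.

The only proof of this result known to us is the original one.
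It treats the votes by Hoeffding's inequality and leaves the selection to the top-$t$ theorem of Mohajer et al.\ \cite{mse}.
That theorem has two layers: a guarantee that a noisy tournament finds its best entrant, and an extension to many tournaments coordinated by a noisy heap.
However, the labels do not depend on whether any particular tournament finds its best entrant, or on whether the heap is correctly ordered.
This suggests a question:

\textit{``Can the labels be certified without proving that the tournaments and the heap succeed?''}

They can.
Color the $t$ target points red and the others blue.
As long as no blue point beats a red one, tournaments and heap operations both bring a red point to the top whenever they contain one.
This statement is deterministic and ignores all matches within a color.
Each point plays $\mathcal{O}(t\log n)$ matches in the whole execution, so a single union bound covers the entire selection.

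This paper makes three contributions.
\begin{itemize}
 \item We prove the error rate bound from first principles. The selection theorem is replaced by the coloring argument, and Hoeffding's inequality by a two-line count. The treatment of the final votes otherwise follows \cite{cs}.
 \item We give explicit constants, and we use the noise conditions only on pairs of different colors.
 \item We deduce in a few more lines a version whose confidence tends to one while $t$ stays fixed.
\end{itemize}

\section{Labeling with noisy comparisons}
This section fixes the model and describes the algorithm of \cite{cs}.

\subsection{Preliminaries}
Let $\eta(x)=p(Y=+1\mid X=x)$, and let $h^*(x)=\sign(\eta(x)-0.5)$ be the Bayes classifier.
Put $u(x)=|\eta(x)-0.5|$, so that a smaller $u$ means a higher uncertainty.
The input is an arbitrary set $D$ of $n$ points and an integer $t$.
Logarithms are natural unless a base is shown.
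We take $n\geq3$ and $1\leq t<n$, since the bound of \cite{cs} is trivial otherwise.

\subsection{Two noisy oracles}
Both oracles answer in $\{+1,-1\}$.
Every call, including a repeated one, uses fresh independent randomness.
The noise rates are $\epsilon_1,\epsilon_2\in[0,0.5)$, and we write $\gamma_i=0.5-\epsilon_i$.

\begin{condition}[Positivity comparison]\label{c1}
If $\eta(x)\neq\eta(x')$, a call $O_1(x,x')$ returns $\sign(\eta(x)-\eta(x'))$ with probability at least $1-\epsilon_1$.
\end{condition}

\begin{condition}[Uncertainty comparison]\label{c2}
If $u(x)\neq u(x')$, a call $O_2(x,x')$ returns $\sign(u(x')-u(x))$ with probability at least $1-\epsilon_2$.
\end{condition}

The set of the $t$ most uncertain points must also be well defined.

\begin{assumption}\label{a1}
There is a set $T\subset D$ of size $t$ with $u(z)<u(x)$ for all $z\in T$ and $x\in D\setminus T$.
\end{assumption}

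The conditions printed in \cite{cs} mention only error rates averaged over a random pair.
The proof there uses independent errors on each call and a well-defined top-$t$ set, both when it invokes \cite{mse} and when it applies Hoeffding's inequality.
We have made these hypotheses explicit.
Appendix~\ref{app:model} shows that the bound is false under average error rates alone, and also under unrestricted ties.

\subsection{The labeling algorithm}
\paragraph{Matches, tournaments and sifts}
A \textit{match} between two points calls $O_2$ on them $m$ times.
The point more often declared the more uncertain one wins, and a draw is decided arbitrarily.
A \textit{tournament} on $s$ entrants is a knockout competition, with $s-1$ matches in $\lceil\log_2s\rceil$ rounds.
The \textit{heap} is a binary tree with $t$ nodes and height $\lfloor\log_2t\rfloor$, holding one entry per node.
It is maintained by the usual operation.
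To \textit{sift} at a node $v$, play a tournament among the entries of $v$ and its children.
If the entry of a child wins, exchange it with the entry of $v$ and continue at that child; otherwise stop.
A whole sift has at most $2\log_2t$ matches.

\paragraph{Selection procedure \cite{mse}}
Start with $D'=\emptyset$.
\begin{enumerate}
 \item Divide $D$ into $t$ groups of size at most $\lceil n/t\rceil$. Play a tournament in each group, and call its winner the group's \textit{champion}.
 \item Put the champions in the heap. Sift at every node, children before parents.
 \item Move the entry at the root out of its group and into $D'$. If $|D'|<t$, play a new tournament in that group, put the new champion at the root, sift at the root, and repeat this step.
\end{enumerate}
The champion of an empty group is a placeholder, which loses to every data point without a query.
Algorithm~\ref{alg} gives the complete method.

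\begin{algorithm}
 \caption{Labeling algorithm of Cui and Sato \cite{cs}}
 \label{alg}
 \begin{algorithmic}[1]
  \REQUIRE Set $D$ of $n$ points, positive integers $t$ and $m$.
  \STATE Obtain $D'$ from the selection procedure.
  \FOR{$x\in D\setminus D'$}
   \STATE Set $\hat y(x)=+1$ if $\sum_{z\in D'}O_1(x,z)\geq\frac12$, and $\hat y(x)=-1$ otherwise.
  \ENDFOR
  \STATE Give the points of $D'$ random labels.
  \ENSURE The labels $\hat y(x)$, $x\in D$.
 \end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
This section states the main bound and one consequence of its proof.
The \textit{error rate} is the fraction of points $x\in D$ with $\hat y(x)\neq h^*(x)$.

\subsection{Analysis of the labeling algorithm}
\begin{theorem}[Error rate bound; Theorem 2 of \cite{cs}]\label{thm}
Assume Conditions~\ref{c1} and~\ref{c2} and Assumption~\ref{a1}.
Let $\epsilon>0$ and $C_2>0$ be arbitrary, put $C_1=18+C_2/2$, and let
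\[
 t\geq\frac{\log2}{2\gamma_1^2},\qquad n>\frac t\epsilon,\qquad
 m\geq\frac{C_1\max(\log\log n,\log t)}{\gamma_2^2}.
\]
Then Algorithm~\ref{alg} has error rate at most $\epsilon$ with probability at least
\[
 1-\delta:=\bigl(1-(\log n)^{-C_2}\bigr)\exp\bigl(-a(a+1)(n-t)\bigr),
 \qquad a:=e^{-2t\gamma_1^2}.
\]
It makes $t(n-t)$ calls to $O_1$ and at most $m(2n+6t\log t)$ calls to $O_2$.
\end{theorem}

Appendix~\ref{app:thm} contains the proof.
The quantity $\delta$ is exactly the one in \cite[Appendix A]{cs}.
When $t$ and $m$ are of the order of their lower bounds and $n$ grows, the query complexities are
\[
 \mathcal{O}\!\left(\frac{n}{(0.5-\epsilon_1)^2}\right)\ \text{for }O_1,
 \qquad
 \mathcal{O}\!\left(\frac{n\log\log n}{(0.5-\epsilon_2)^2}\right)\ \text{for }O_2.
\]
The denominators appear in \cite{cs} as $\epsilon_1^2$ and $\epsilon_2^2$.
For fixed positive noise rates the two forms agree.
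As a dependence on the noise, the printed form is a slip, because the prescribed $t$ and $m$ diverge as the rates approach $0.5$.

The proof uses only two properties of the oracles.
For $z\in T$ and $x\in D\setminus T$, a call to $O_2$ favors $z$ over $x$ with probability at least $1-\epsilon_2$, and $O_1(x,z)=h^*(x)$ with probability at least $1-\epsilon_1$.
Hence Assumption~\ref{a1} may be replaced by any tie-breaking convention with these properties.
Moreover, the answers on all other pairs may be chosen by an adversary who sees the past.

\subsection{Analysis for a fixed number of selected points}
For fixed $t$, the confidence $1-\delta$ tends to zero as $n$ grows, because it accounts for all $n-t$ votes being right.
Allowing a few wrong votes removes this defect.

\begin{corollary}[Error rate bound with high confidence]\label{cor}
In Theorem~\ref{thm}, suppose also that $t\geq\log(4/\epsilon)/(2\gamma_1^2)$ and $n\geq2t/\epsilon$.
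Then the error rate is at most $\epsilon$ with probability at least $1-(\log n)^{-C_2}-e^{-\epsilon n/11}$.
\end{corollary}

Appendix~\ref{app:cor} contains the proof.

\section{Related work}
\paragraph{Active learning}
The algorithm and the theorem are due to Cui and Sato \cite{cs}.
So is the observation that a more uncertain point can stand in for the classification threshold, which is the substance of the last step of our proof.
Our simplification lies in the selection stage.

\paragraph{Selection from noisy comparisons}
The closest earlier analysis is that of Mohajer et al.\ \cite{mse}; see also the survey \cite{bengs}.
Our comparison with it is at the level of its outline.
The idea that $\mathcal{O}(\log\log n)$ repetitions suffice, because the best entrant plays only $\mathcal{O}(\log n)$ matches, comes from their work.
They also distinguish finding the top set from sorting it, and we claim no novelty for the principle that the former depends on the pairs across the boundary.
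We apply this principle once, to the whole execution, so that no subroutine needs a probabilistic guarantee of its own.
The price is a cruder count of matches, which affects only the constant $C_1$.
Feige et al.\ \cite{feige} and Ren et al.\ \cite{ren} give selection methods with optimal query complexity in their respective models.
Those are different procedures, so their guarantees do not apply to Algorithm~\ref{alg}.

\paragraph{Comparison algorithms}
Replacing an order by two colors is the idea behind the zero-one principle for sorting networks \cite[Section 5.3.4]{knuth}.
Our heap invariant is the two-color form of the textbook one \cite[Section 5.2.3]{knuth}.
The largest number of comparisons involving one element is studied by Afshani et al.\ \cite{afshani} under the name \textit{fragile complexity}.
Our estimate for a majority vote is the classical Bhattacharyya bound for a repetition code.

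\section{Conclusion}
The error rate bound of Cui and Sato follows from a majority estimate, a deterministic fact about two colors, and one union bound.
The same argument gives confidence tending to one with a number of selected points independent of $n$.
It does not explain the good performance reported in \cite{cs} for $m=1$, which would require an analysis of inexact selection.

\section*{Broader Impact}
This work changes the analysis of an existing method and leaves the method as it is.
Its guarantee rests on independent errors, which should not be expected when one annotator is asked the same question repeatedly.

\appendix
\section{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
Color the points of $T$ red, and color all other points and the placeholders blue.
An \textit{upset} is a match in which blue beats red.

\paragraph{Step 1: majorities.}
If $k$ independent answers are each wrong with probability at most $p=0.5-\gamma$, where $\gamma>0$, then
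\begin{equation}\label{eq:maj}
 \Pr[\text{at least $k/2$ are wrong}]\leq2^k\bigl(p(1-p)\bigr)^{k/2}=(1-4\gamma^2)^{k/2}\leq e^{-2k\gamma^2}.
\end{equation}
Indeed, raising every error probability to $p$ only makes the event more likely.
The event then consists of at most $2^k$ error patterns, each of probability at most $(p(1-p))^{k/2}$ because $p\leq1-p$.

\paragraph{Step 2: without an upset, $D'=T$.}
If there is no upset, every tournament with a red entrant has a red winner.
Call a heap node \textit{sound} if its entry is red or its subtree has no red entry.
Consider a sift at a node $v$ whose proper descendants are sound.
If the subtree of $v$ has a red entry, then $v$ or one of its children has one, so the tournament at $v$ makes $v$ sound.
The only node that can become unsound is the child involved in the exchange, and the sift continues there.
By induction on the height, the sift leaves $v$ and all its descendants sound.

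Thus all nodes are sound once the heap is built, and again after each later sift at the root.
While some red point is unselected, its group has a red champion, and so the root is red.
Hence all $t$ selected points are red.
(With every data point colored red, the same argument shows that no execution selects a placeholder.)

\paragraph{Step 3: an upset is unlikely.}
Every execution consists of at most $2t$ group tournaments and $2t$ sifts.
In each of these, a given point plays at most $2\log_2n\leq3\log n$ matches.
So there are at most $t\cdot4t\cdot3\log n$ matches between red and blue.
The players of a match are determined before its answers are drawn.
By \eqref{eq:maj}, for each $j$, the probability that a $j$-th red--blue match takes place and is an upset is therefore at most $e^{-2m\gamma_2^2}$.
With $L=\max(\log\log n,\log t)$, Step 2 and the union bound give
\begin{equation}\label{eq:sel}
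 \Pr[D'\neq T]\leq12\,t^2(\log n)\,e^{-2m\gamma_2^2}\leq12\,e^{3L-(36+C_2)L}\leq(\log n)^{-C_2}.
\end{equation}
The last inequality uses $L\geq\log\log3>1/11$, which gives $e^{33L}>e^3>12$.

\paragraph{Step 4: the labels.}
Condition on any run of the selection with $D'=T$.
For $x\in D\setminus T$ and $z\in T$ we have $|\eta(z)-0.5|<|\eta(x)-0.5|$, so $\sign(\eta(x)-\eta(z))=h^*(x)$.
By \eqref{eq:maj}, the vote on $x$ is wrong with probability at most $a$.
Different votes use different calls, so all $n-t$ are right with probability at least $(1-a)^{n-t}$.
In that case the error rate is at most $t/n<\epsilon$.
The bound on $t$ gives $a\leq\frac12$, whence
\[
 -\log(1-a)\leq a+\frac{a^2}{2(1-a)}\leq a(a+1).
\]
Together with \eqref{eq:sel}, this yields the confidence $1-\delta$.

\paragraph{Query counts.}
The votes use $t(n-t)$ calls to $O_1$.
The initial group tournaments have at most $n$ matches in total, the later ones at most $t(\lceil n/t\rceil-1)\leq n$, and the sifts at most $4t\log_2t\leq6t\log t$.
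Each match uses at most $m$ calls to $O_2$.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}
\begin{proof}
Condition as in Step 4.
The number $W$ of wrong votes is a sum of $n-t$ independent indicators, each with mean at most $a\leq\epsilon/4$.
Markov's inequality applied to $2^W$ gives
\[
 \Pr[W\geq\epsilon n/2]\leq2^{-\epsilon n/2}(1+a)^n\leq2^{-\epsilon n/2}e^{\epsilon n/4}\leq e^{-\epsilon n/11}.
\]
Outside this event, at most $t+W\leq\epsilon n$ labels are wrong.
Adding the failure probability \eqref{eq:sel} completes the proof.
\end{proof}

\section{Remarks on the hypotheses}\label{app:model}
The following examples are not used in the proofs.
They show why the hypotheses implicit in \cite{cs} have to be stated.
Fix $\epsilon<\frac12$.

\paragraph{Average error rates}
Let $X$ be uniform on $[0,1]$, let $\eta(x)=x$, and let $D$ satisfy Assumption~\ref{a1} with $n>t/\epsilon$.
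Let $O_2$ be exact, and let $O_1$ be exact except on $D\times D$, where its answers are reversed.
Both oracles have average error rate zero, since $D\times D$ is a null set.
Yet $D'=T$ and all $n-t$ votes are wrong.
The error rate thus exceeds $\epsilon$ with probability one, although $1-\delta>0$.

\paragraph{Unrestricted ties}
Let $\eta\equiv0.9$ or $\eta\equiv0.1$, and let both oracles answer by fair coin flips.
Every pair is tied, so no answer counts as an error.
The output has the same distribution in both cases, while the correct labels are opposite.
In one of the cases the success probability is therefore at most $\frac12$.
However, $1-\delta\to1$ when $t=\lceil\gamma_1^{-2}\log n\rceil$ and $n\to\infty$.

\end{document}
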